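\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{Prox}

\title{Trading averaging for step size in the proximal\\ reflected gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The averaged proximal reflected gradient method of Chang, Li and Yang moves halfway towards the proximal point, and it solves monotone $L$-Lipschitz variational inequalities with any step size $\tau<1/L$. We ask what happens when the reflection is kept and the weight $1/2$ is changed. For every weight $\alpha\in(0,1]$ the method converges if $\alpha\tau L<1/2$, and it can fail if $\alpha\tau L\ge1/\sqrt3$. The case $\alpha=1$ settles a question of these authors. The trade also accelerates the method. With weights $2/(n+4)$ and step sizes $(n+4)/(4L)$, the gap of the last iterate on a domain of diameter $D$ has the optimal order $LD^2/n$, whereas no fixed parameters do better than $n^{-1/2}$. No anchor point is used, and a closed-form rule attains the same order without $L$ and without linesearch. On a strongly convex set the step size may even be infinite. This gives a reflected Frank--Wolfe method with no parameters and last-iterate gap $O(1/n)$ for merely monotone operators. Without the reflection, no choice of weights beats $n^{-1/2}$.
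\end{abstract}

\section{Introduction}

We consider the monotone variational inequality (MVI)
\begin{equation}\label{mvi}
\text{find } x^\star\in\dom g\quad\text{such that}\quad \ip{F(x^\star)}{x-x^\star}+g(x)-g(x^\star)\ge0\quad\forall x\in\R^q,
\end{equation}
under the following conditions:
\begin{itemize}
\item (A1) the set $\cS$ of solutions is not empty;
\item (A2) $g:\R^q\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous;
\item (A3) $F:\R^q\to\R^q$ is monotone and $L$-Lipschitz, with $L>0$.
\end{itemize}
Convex-concave saddle point problems and monotone games have this form. When $g$ is the indicator function $\iota_C$ of a closed convex set $C$, it is the classical variational inequality on $C$.

\subsection{Related methods}

Malitsky's projected, or proximal, reflected gradient (PRG) method \cite{Mal15,CV21} is
\begin{equation}\label{prg}
x_{n+1}=\prox_{\tau g}\bigl(x_n-\tau F(2x_n-x_{n-1})\bigr),\qquad \tau L<\sqrt2-1 .
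\end{equation}
Chang, Li and Yang \cite{CLY} recall that the range extends to $\tau L<1/2$ for $g=\iota_C$, and they leave this open for general $g$. They then analyze the averaged method
\begin{equation}\label{aprg}
x_{n+1}=\tfrac12x_n+\tfrac12\prox_{\tau g}\bigl(x_n-\tau F(2x_n-x_{n-1})\bigr),\qquad \tau L<1,
\end{equation}
and equip it with closed-form adaptive step sizes. Alacaoglu, B\"ohm and Malitsky \cite{ABM} had treated \eqref{aprg} for $g=\iota_C$, as the case $\psi=2$ of the golden ratio algorithm \cite{Mal20}. In that algorithm the weight $(\psi-1)/\psi$ is tied to the extrapolation coefficient $1/(\psi-1)$. Soe, Tam and Vetrivel \cite{STV} showed that the admissible range is $1<\psi<3$; their step sizes stay below $1/L$.

For the last iterate, the rate of PRG on a closed convex set is $n^{-1/2}$ \cite{CZ,GPD}. The optimal order $1/n$ has been reached by anchoring to the initial point \cite{YR,LK,CZ}, by momentum with correction terms \cite{SNB}, and, in games with linear utilities, by playing running averages \cite{CLWZ}. When $L$ is unknown, the anchored methods of \cite{Dia,LK} use inner loops or backtracking. The parameter-free extragradient methods of \cite{SK} have rate $o(n^{-1/2})$.

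Replacing the projection by a linear minimization leads to the Frank--Wolfe method, also called generalized fictitious play \cite{Ham}. Hough \cite{Hou} proved its convergence for monotone $C^1$ operators and gave rates on strongly convex sets, with the order $1/n$ for cocoercive operators. Curvature of the feasible set is known to help when the operator, or the average loss vector, stays away from zero \cite{GJL,HLGS}. Given an interior point, it also provides a regularizer that can be handled by linear minimization \cite{ALLW}. For $2\times2$ zero-sum games, optimistic fictitious play has constant regret without regularization \cite{LPSS}.

\subsection{Motivation and Contributions}

A remark in \cite{CLY} separates the two ingredients of \eqref{aprg}: reflection is responsible for convergence, and averaging for the larger step. This suggests a question that the golden ratio parametrization hides. \emph{If the reflection is kept and the weight is free, how much step size can averaging buy, and is it worth buying?} We therefore study
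\[
x_{n+1}=(1-\alpha_n)x_n+\alpha_n\prox_{\tau_ng}\bigl(x_n-\tau_nF(2x_n-x_{n-1})\bigr).
\]
For $g=0$ only the product $\alpha_n\tau_n$ matters, so one might expect no gain. On a bounded domain the gain turns out to be a full acceleration. Our results are the following.
\begin{itemize}
\item[(i)] For every fixed $\alpha\in(0,1]$, the iterates converge if $\alpha\tau L<1/2$ (Theorem \ref{th:fixed}). Thus every step size is admissible for some weight. At $\alpha=1/2$ this is the condition in \eqref{aprg}, and at $\alpha=1$ it answers the question about \eqref{prg}. For each $\alpha$ the bound is within a factor $2/\sqrt3$ of the best possible.
\item[(ii)] If $\dom g$ has diameter $D<\infty$, $\alpha_n=2/(n+4)$ and $\alpha_n\tau_nL=1/2$, the last iterate has gap $O(LD^2/n)$ (Theorem \ref{th:acc}). A closed-form step size rule gives the same order with no linesearch and no knowledge of $L$ or $D$ (Theorem \ref{th:adp}).
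\item[(iii)] On a strongly convex set the rate $O(1/n)$ holds for every value of the product $\alpha_n\tau_n$, including $+\infty$ (Theorem \ref{th:curved}). On a uniformly convex set of power $p$ the rate is $O(n^{-2/p})$. To our knowledge, this is the first $O(1/n)$ bound for an unregularized Frank--Wolfe iteration that holds for all monotone Lipschitz operators on strongly convex sets.
\end{itemize}

\subsection{Organization}

Section \ref{sec:pre} fixes notation. Section \ref{sec:fixed} states the algorithm, proves the basic inequalities and treats fixed weights. Vanishing weights are studied in Section \ref{sec:van}. Section \ref{sec:ex} gives examples that delimit the results, and Section \ref{sec:con} lists what remains open.

\section{Assumptions and Preliminaries}\label{sec:pre}

Conditions (A1)--(A3) hold throughout, and $\|\cdot\|$ is the Euclidean norm. For $\tau>0$ we have $y=\prox_{\tau g}(z)$ exactly when $(z-y)/\tau\in\partial g(y)$. For $x,z\in\dom g$ let
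\[
\Psi(x,z):=\ip{F(x)}{z-x}+g(z)-g(x),\qquad G(x):=\sup_{z\in\dom g}\{-\Psi(x,z)\}.
\]
The gap $G$ is nonnegative, vanishes exactly on $\cS$, and is finite if $\dom g$ is bounded. For $g=\iota_C$ it is the Frank--Wolfe gap. Monotonicity gives $\Psi(z,x)\le-\Psi(x,z)$, so $G$ dominates the merit function used for the ergodic rate in \cite{CLY}.

We need two elementary facts.

\begin{fact}\label{f:seq}
Let $a_n,b_n\ge0$ and $\theta\in[0,1)$. If $a_{n+1}\le\theta a_n+b_n$ for all $n$ and $b_n\to0$, then $a_n\to0$.
\end{fact}

\begin{fact}\label{f:uv}
For $s,t>0$ and $a,b\in\R^q$ we have $s\|a\|^2+t\|b\|^2\ge\frac{st}{s+t}\|a-b\|^2$.
\end{fact}

\section{Proximal reflected gradient method with arbitrary weights}\label{sec:fixed}

\medskip\hrule
\begin{algo}[PRG with averaging weights $\alpha_n$]\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Take $x_0\in\dom g$, and put $x_{-1}=x_0$ and $n=0$.
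\item[Step 1.] Select $\alpha_n\in(0,1]$ and $\tau_n>0$, and compute
\[
w_n=2x_n-x_{n-1},\quad y_{n+1}=\prox_{\tau_ng}\bigl(x_n-\tau_nF(w_n)\bigr),\quad x_{n+1}=x_n+\alpha_n(y_{n+1}-x_n).
\]
\item[Step 2.] Increase $n$ by one and repeat Step 1.
\end{description}
\end{algo}
\hrule\medskip

If $\dom g$ is bounded we also allow $\tau_n=\infty$. Then $y_{n+1}$ is any minimizer of $\ip{F(w_n)}{\cdot}+g$.

\begin{rem}[Feasibility]\label{r:feas}
All $x_n$ and $y_n$ lie in $\dom g$. So does $w_{n+1}=x_n+2\alpha_n(y_{n+1}-x_n)$ when $\alpha_n\le1/2$. For such weights, (A3) is needed only on the closure of $\dom g$.
\end{rem}

\subsection{Basic properties of the generated sequences}

Put $\sigma_n:=1/(\alpha_n\tau_n)\in[0,\infty)$ and $v_n:=x_n-x_{n-1}$. For $n\ge1$ let
\[
d_n:=v_n-v_{n-1}=x_n-w_{n-1},\qquad r_n:=F(x_n)-F(w_{n-1}).
\]
The optimality condition for $y_n$ reads
\begin{equation}\label{xi}
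\xi_n:=-F(w_{n-1})-\sigma_{n-1}v_n=-F(x_n)+r_n-\sigma_{n-1}v_n\in\partial g(y_n).
\end{equation}
For small weights $y_n$ can be far from $x_n$. We therefore keep track of the linearization errors
\[
\eps_n:=g(x_n)-g(y_n)-\ip{\xi_n}{x_n-y_n}\ge0,\qquad
B_n:=g(y_{n+1})-g(y_n)-\ip{\xi_n}{y_{n+1}-y_n}\ge0 .
\]
By \eqref{xi}, $\xi_n$ is an $\eps_n$-subgradient of $g$ at $x_n$:
\begin{equation}\label{epssub}
g(x_n)-g(x)\le\eps_n+\ip{\xi_n}{x_n-x}\qquad\forall x\in\R^q .
\end{equation}
Let $\{\Lambda_n\}$ be any nondecreasing nonnegative sequence with $\|r_n\|\le\Lambda_n\|d_n\|$. Except in Theorem \ref{th:adp}, we shall take $\Lambda_n\equiv L$. Finally, set
\[
M_n:=\ip{\xi_{n+1}-\xi_n}{v_{n+1}},\qquad
P_n:=\frac{\sigma_{n-1}}2\|v_n\|^2-\ip{r_n}{v_n}+\frac{\Lambda_n}2\|d_n\|^2 .
\]

The next lemma bounds $M_n$ from below using the averaging, and from above using the reflection. Part (i) is a discrete relative of the decrease of gap functions along proximal and best-response directions \cite{Fuk,HS}. The quantity $P_n$ is close to the potential used for PRG in \cite{CZ}.

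\begin{lem}\label{l:basic}
The sequences generated by Algorithm \ref{alg} have the following properties.
\begin{itemize}
\item[(i)] $\eps_1\le(1-\alpha_0)G(x_0)$ if $G(x_0)$ is finite, and for $n\ge1$,
\begin{equation}\label{avg}
\eps_{n+1}\le(1-\alpha_n)\bigl(\eps_n-B_n+M_n/\alpha_n\bigr).
\end{equation}
\item[(ii)] If $\{\sigma_n\}$ is nondecreasing, then for $n\ge1$,
\begin{equation}\label{refl}
M_n\le P_n-P_{n+1}+\bigl(\Lambda_{n+1}-\tfrac12\sigma_{n-1}\bigr)\|d_{n+1}\|^2 .
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
(i) The function $h(x):=g(x)-g(y_{n+1})-\ip{\xi_{n+1}}{x-y_{n+1}}$ is convex and vanishes at $y_{n+1}$. Hence $\eps_{n+1}=h(x_{n+1})\le(1-\alpha_n)h(x_n)$. For $n\ge1$,
\[
h(x_n)=\eps_n-B_n+\ip{\xi_{n+1}-\xi_n}{y_{n+1}-x_n},
\]
and $y_{n+1}-x_n=v_{n+1}/\alpha_n$. For $n=0$, \eqref{xi} and $w_0=x_0$ give
\[
h(x_0)=-\Psi(x_0,y_1)-\sigma_0\alpha_0\|y_1-x_0\|^2\le G(x_0).
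\]

(ii) By \eqref{xi} and $\ip{F(x_{n+1})-F(x_n)}{v_{n+1}}\ge0$,
\[
M_n\le\ip{r_{n+1}-r_n}{v_{n+1}}+\ip{\sigma_{n-1}v_n-\sigma_nv_{n+1}}{v_{n+1}} .
\]
The first term on the right equals $\ip{r_{n+1}}{v_{n+1}}-\ip{r_n}{v_n}-\ip{r_n}{d_{n+1}}$, and
\[
-\ip{r_n}{d_{n+1}}\le\frac{\Lambda_n}2\|d_n\|^2+\frac{\Lambda_{n+1}}2\|d_{n+1}\|^2 .
\]
Since $2\ip{v_n}{v_{n+1}}=\|v_n\|^2+\|v_{n+1}\|^2-\|d_{n+1}\|^2$ and $\sigma_{n-1}\le\sigma_n$, the second term is at most
\[
\frac{\sigma_{n-1}}2\|v_n\|^2-\frac{\sigma_n}2\|v_{n+1}\|^2-\frac{\sigma_{n-1}}2\|d_{n+1}\|^2 .
\]
Adding these estimates gives \eqref{refl}.
\end{proof}

\subsection{Convergence results for a fixed weight}

Let $\alpha_n\equiv\alpha$ and $\tau_n\equiv\tau$ with $\alpha\tau L<1/2$. Replacing $(F,g,\tau)$ by $(\alpha\tau F,\alpha\tau g,1/\alpha)$ changes neither the iterates nor $\cS$. In this subsection we may therefore assume
\begin{equation}\label{norm}
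\sigma_n\equiv1,\qquad \Lambda_n\equiv L<\tfrac12 .
\end{equation}
Then $P_n\ge\frac{1-L}2\|v_n\|^2\ge0$, and \eqref{refl} gives $M_n\le P_n-P_{n+1}$. Put
\[
\mu:=\frac{1-\alpha}\alpha,\qquad k:=\frac{1-\alpha}{\alpha^2},\qquad \hat k:=\max\{k-2,0\},\qquad u_n:=w_n-w_{n-1}=2v_n-v_{n-1}.
\]
For $x\in\dom g$ and $n\ge1$, our Lyapunov function is
\[
E_n(x):=\tfrac12\|x_n-x\|^2+\tfrac12\|v_n\|^2+\tfrac14\|u_n\|^2+\ip{F(w_{n-1})-F(x)}{v_n}+\mu\eps_n+\hat kP_n .
\]

\begin{lem}\label{l:descent}
Under \eqref{norm}, for all $x\in\dom g$ and $n\ge1$,
\[
\Psi(x,x_{n+1})+E_{n+1}(x)\le E_n(x)-\bigl(\tfrac14-L^2\bigr)\|u_n\|^2 .
\]
\end{lem}

\begin{proof}
Write $\zeta_n:=\xi_n+F(x)$, $\Delta:=\xi_{n+1}-\xi_n$ and $Q_n:=\frac12\|x_n-x\|^2-\ip{\zeta_n}{v_n}$. By \eqref{xi} we have $\zeta_n+v_n=F(x)-F(w_{n-1})$, so
\begin{equation}\label{EQ}
E_n(x)=Q_n-\tfrac12\|v_n\|^2+\tfrac14\|u_n\|^2+\mu\eps_n+\hat kP_n .
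\end{equation}
Dividing \eqref{avg} by $\alpha$ and dropping $B_n$ gives $(1+\mu)\eps_{n+1}\le\mu\eps_n+kM_n$. With \eqref{epssub} this yields
\begin{equation}\label{s1}
\Psi(x,x_{n+1})\le\mu(\eps_n-\eps_{n+1})+kM_n+\ip{\zeta_{n+1}}{x_{n+1}-x}.
\end{equation}
Monotonicity of $F$ gives $\ip{\zeta_{n+1}+v_{n+1}}{w_n-x}\le0$. Since $x_{n+1}=w_n+d_{n+1}$ and $w_n=x_n+v_n$, it follows that
\begin{align}
\ip{\zeta_{n+1}}{x_{n+1}-x}&\le\ip{\zeta_{n+1}}{d_{n+1}}-\ip{v_{n+1}}{x_n+v_n-x}\notag\\
&=Q_n-Q_{n+1}-\ip{\Delta}{v_n}+\tfrac12\|d_{n+1}\|^2-\tfrac12\|v_n\|^2 .\label{s2}
\end{align}

We claim that, for some $c\in[0,1]$,
\begin{equation}\label{s3}
kM_n-\ip\Delta{v_n}\le\hat k(P_n-P_{n+1})+\ip{\Delta}{b},\qquad b:=2d_{n+1}+cv_n .
\end{equation}
The left side equals $\ip\Delta{kv_{n+1}-v_n}$. If $\alpha\le1/2$, then $k\ge2$ and $kv_{n+1}-v_n=\hat kv_{n+1}+2d_{n+1}+v_n$. So \eqref{s3} holds with $c=1$. If $\alpha>1/2$, then $0\le k<2$, and monotonicity of $\partial g$ gives
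\[
0\le\alpha\ip\Delta{y_{n+1}-y_n}=\ip\Delta{v_{n+1}-(1-\alpha)v_n}.
\]
Adding $2-k$ times this quantity proves \eqref{s3} with $c=1-(2-k)(1-\alpha)\in[0,1]$.

Next, $\Delta=-(F(w_n)-F(w_{n-1}))-d_{n+1}$ by \eqref{xi}. Young's inequality gives
\begin{equation}\label{s4}
\ip\Delta b\le L^2\|u_n\|^2+\tfrac14\|b\|^2-\ip{d_{n+1}}b=L^2\|u_n\|^2+\tfrac{c^2}4\|v_n\|^2-\|d_{n+1}\|^2 .
\end{equation}
Combining \eqref{s1}--\eqref{s4} and using $c^2\le1$, we obtain
\[
\Psi(x,x_{n+1})\le Q_n-Q_{n+1}+\mu(\eps_n-\eps_{n+1})+\hat k(P_n-P_{n+1})+L^2\|u_n\|^2-\tfrac14\|v_n\|^2-\tfrac12\|d_{n+1}\|^2 .
\]
Because $\|u_{n+1}\|^2=2\|v_{n+1}\|^2-\|v_n\|^2+2\|d_{n+1}\|^2$, the last two terms sum to
\[
-\tfrac14\|u_{n+1}\|^2+\tfrac12\|v_{n+1}\|^2-\tfrac12\|v_n\|^2 .
\]
The assertion now follows from \eqref{EQ}.
\end{proof}

As in \cite{CLY}, the Lyapunov function contains a term that can be negative, and its sign needs a separate argument.

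\begin{lem}\label{l:pos}
Under \eqref{norm}, $E_n(x)\ge\frac1{32}\|w_{n-1}-x\|^2$ for all $x\in\dom g$ and $n\ge1$.
\end{lem}

\begin{proof}
Let $z:=w_{n-1}-x$ and $f:=F(w_{n-1})-F(x)$. Since $(x_n-x)-u_n=z-v_n$, Fact \ref{f:uv} gives
\[
\tfrac12\|x_n-x\|^2+\tfrac14\|u_n\|^2+\tfrac12\|v_n\|^2\ge\tfrac16\|z-v_n\|^2+\tfrac12\|v_n\|^2=\tfrac18\|z\|^2+\tfrac23\|v_n-\tfrac14z\|^2 .
\]
From $\ip fz\ge0$ and $\|f\|\le\frac12\|z\|$ we get
\[
\ip f{v_n}\ge\ip f{v_n-\tfrac14z}\ge-\tfrac23\|v_n-\tfrac14z\|^2-\tfrac38\|f\|^2\ge-\tfrac23\|v_n-\tfrac14z\|^2-\tfrac3{32}\|z\|^2 .
\]
Add the two estimates and use $\eps_n\ge0$ and $P_n\ge0$.
\end{proof}

\begin{theorem}\label{th:fixed}
Let $\alpha_n\equiv\alpha\in(0,1]$ and $\tau_n\equiv\tau$ with $\alpha\tau L<1/2$. Then $\{x_n\}$ converges to a solution of \eqref{mvi}. Moreover, the averages $\bar x_N=\frac1N\sum_{n=2}^{N+1}x_n$ satisfy $\sup_{x\in U}\Psi(x,\bar x_N)\le K_U/N$ for every bounded $U\subseteq\dom g$, with $K_U$ independent of $N$.
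\end{theorem}

\begin{proof}
Assume \eqref{norm} and let $x^\star\in\cS$, so that $\Psi(x^\star,\cdot)\ge0$. By Lemmas \ref{l:descent} and \ref{l:pos}, $E_n(x^\star)$ is nonincreasing, $\{w_n\}$ is bounded and $u_n\to0$. Since $v_n=\frac12(v_{n-1}+u_n)$, Fact \ref{f:seq} gives $v_n\to0$. Hence $\{x_n\}$ is bounded, and $d_n$, $r_n$, $P_n$ and $M_n$ tend to zero. Applying Fact \ref{f:seq} to \eqref{avg} gives $\eps_n\to0$.

Let $x_{n_j}\to\hat x$. Then $\xi_{n_j}\to-F(\hat x)$ by \eqref{xi}. Taking the lower limit in \eqref{epssub} shows that $\hat x\in\cS$. Every term of $E_{n_j}(\hat x)$ tends to zero, and $E_n(\hat x)$ is nonincreasing, so $E_n(\hat x)\to0$. By Lemma \ref{l:pos}, $w_n\to\hat x$, and thus $x_n=w_n-v_n\to\hat x$.

Finally, sum the inequality of Lemma \ref{l:descent} over $n=1,\dots,N$. Lemma \ref{l:pos} and the convexity of $\Psi(x,\cdot)$ give $\Psi(x,\bar x_N)\le E_1(x)/N$, and $E_1$ is bounded on $U$.
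\end{proof}

\begin{rem}[No averaging]
For $\alpha=1$ we have $\mu=k=\hat k=0$, and the convergence proof works with any maximally monotone $A$ in place of $\partial g$. Take $x$ to be a zero of $A+F$, replace \eqref{s1} by $0\le\ip{\zeta_{n+1}}{x_{n+1}-x}$, and identify cluster points through the closedness of the graph of $A$. So the reflected forward-backward method of \cite{CV21} converges in $\R^q$ whenever a zero exists and $\tau L<1/2$. Shehu's example \cite{She} shows that this constant is exact for inclusions.
\end{rem}

\section{Vanishing weights and unbounded step sizes}\label{sec:van}

In this section $\dom g$ has diameter $D\in(0,\infty)$, and
\[
\alpha_n=\frac2{n+4}.
\]
The weights start at $1/2$, so Remark \ref{r:feas} applies. The idea of driving the proximal parameter to infinity on a compact set goes back to the descent methods of Zhu and Marcotte \cite{ZM}, which use linesearch and no reflection. Put
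\[
a_n:=2(n+2)(n+3),\qquad t_n:=(n+2)(n+3)(n+4),
\]
\[
Z_n:=t_n\bigl(\Lambda_{n+1}-\tfrac12\sigma_{n-1}\bigr)\|d_{n+1}\|^2-a_nB_n .
\]
Lemma \ref{l:basic}(i) gives
\begin{equation}\label{start}
a_1\eps_1\le12\,G(x_0).
\end{equation}
For $n\ge1$ we have $y_n-x_n=\frac{n+1}2v_n$, and therefore
\begin{equation}\label{dy}
(n+4)d_{n+1}=2(y_{n+1}-y_n)-3v_n .
\end{equation}
Together with $\|v_n\|\le\alpha_{n-1}D$ and $d_1=v_1$, this shows that for $n\ge1$,
\begin{equation}\label{size}
\|v_n\|\le\frac{2D}{n+3},\qquad\|d_n\|\le\frac{4D}{n+3},\qquad t_n\|d_{n+1}\|^2\le16(n+2)D^2 .
\end{equation}
The three theorems of this section all follow from one estimate.

\begin{lem}\label{l:master}
Let $\{\sigma_n\}$ be nondecreasing. For all $1\le m\le N$,
\begin{equation}\label{master}
G(x_N)\le\frac{(5\sigma_{N-1}+29\Lambda_N)D^2}{N+3}+\frac1{a_N}\Bigl(a_m\eps_m+\sum_{n=m}^{N-1}Z_n\Bigr).
\end{equation}
\end{lem}

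\begin{proof}
Write $\sigma=\sigma_{N-1}$, $\Lambda=\Lambda_N$ and $K=(2\sigma+16\Lambda)D^2$. From \eqref{size} and $P_n\ge-\frac{\Lambda_n}2\|v_n\|^2$ we get
\begin{equation}\label{Pb}
-2\Lambda D^2\le(n+3)^2P_n\le K\qquad(1\le n\le N).
\end{equation}
Note that $a_{n+1}(1-\alpha_n)=a_n$ and $a_n/\alpha_n=t_n$. Multiplying \eqref{avg} by $a_{n+1}$ and inserting \eqref{refl} gives
\begin{equation}\label{rec}
a_{n+1}\eps_{n+1}\le a_n\eps_n+t_n(P_n-P_{n+1})+Z_n .
\end{equation}
We have $t_{n-1}\le(n+1)(n+3)^2$ and $0\le t_n-t_{n-1}\le3(n+3)^2$. Summation by parts and \eqref{Pb} yield
\begin{align*}
\sum_{n=m}^{N-1}t_n(P_n-P_{n+1})&=t_{m-1}P_m+\sum_{n=m}^{N-1}(t_n-t_{n-1})P_n-t_{N-1}P_N\\
&\le(m+1)K+3(N-m)K+2(N+1)\Lambda D^2\\
&\le(N+2)(6\sigma+50\Lambda)D^2 .
\end{align*}
Summing \eqref{rec} and dividing by $a_N$, we find
\[
\eps_N\le\frac{(3\sigma+25\Lambda)D^2}{N+3}+\frac1{a_N}\Bigl(a_m\eps_m+\sum_{n=m}^{N-1}Z_n\Bigr).
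\]
On the other hand, \eqref{epssub}, \eqref{xi} and \eqref{size} give, for every $x\in\dom g$,
\[
-\Psi(x_N,x)\le\eps_N+\ip{r_N-\sigma v_N}{x_N-x}\le\eps_N+\frac{(2\sigma+4\Lambda)D^2}{N+3}.
\]
The last two inequalities prove \eqref{master}.
\end{proof}

\subsection{Linearly growing step sizes}

We first keep $\alpha_n\tau_nL=1/2$ at every iteration.

\begin{theorem}\label{th:acc}
Let $\tau_n=(n+4)/(4L)$. Then for every $N\ge1$,
\[
G(x_N)\le\frac{39LD^2}{N+3}+\frac{6\,G(x_0)}{(N+2)(N+3)} .
\]
\end{theorem}

\begin{proof}
Here $\sigma_n\equiv2L$ and $\Lambda_n\equiv L$, so $Z_n\le0$. Apply \eqref{master} with $m=1$, and use \eqref{start}.
\end{proof}

Each iteration costs one value of $F$ and one proximal step, exactly as in \eqref{aprg}.

\subsection{Adaptive and closed-form step sizes}

Fix any $\Lambda_0>0$. With the convention $0/0=0$, define
\begin{equation}\label{rule}
\Lambda_n=\max\Bigl\{\Lambda_{n-1},\frac{\|F(x_n)-F(w_{n-1})\|}{\|x_n-w_{n-1}\|}\Bigr\}\quad(n\ge1),\qquad\tau_n=\frac{n+4}{4\Lambda_n}\quad(n\ge0).
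\end{equation}
The step $\tau_n$ is available before iteration $n$ starts, and no iteration is ever rejected. The rule needs the extra value $F(x_n)$. For affine $F$ this costs no further evaluation, because $F(w_n)=2F(x_n)-F(x_{n-1})$.

\begin{theorem}\label{th:adp}
With the rule \eqref{rule}, we have $\Lambda_N\le\max\{\Lambda_0,L\}$ and, for every $N\ge1$,
\[
G(x_N)\le\frac{55\Lambda_ND^2}{N+3}+\frac{6\,G(x_0)}{(N+2)(N+3)} .
\]
\end{theorem}

\begin{proof}
The first claim is clear. The sequence $\sigma_n=2\Lambda_n$ is nondecreasing and $\|r_n\|\le\Lambda_n\|d_n\|$, so Lemma \ref{l:master} applies. By \eqref{size},
\[
\sum_{n=1}^{N-1}Z_n\le16(N+2)D^2\sum_{n=1}^{N-1}(\Lambda_{n+1}-\Lambda_{n-1})\le32(N+2)\Lambda_ND^2 .
\]
Insert this and \eqref{start} into \eqref{master} with $m=1$.
\end{proof}

In particular, choosing $\Lambda_0$ far below $L$ costs nothing in the bound, not even a logarithm.

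\subsection{Infinite step sizes on curved sets}

Let $g=\iota_C$ with $C$ compact and convex. Suppose that, for some $\kappa>0$ and $p\ge2$,
\begin{equation}\label{uc}
\ip{\xi}{y-y'}\ge\kappa\|\xi\|\,\|y-y'\|^p\qquad\forall y,y'\in C,\ \xi\in\partial\iota_C(y).
\end{equation}
This is the scaling inequality of uniformly convex sets of power $p$ \cite{KAP}. Strongly convex sets have $p=2$, and a Euclidean ball has $\kappa=1/D$.

So far we have discarded $B_n$. Under \eqref{uc} it can take over the role of the proximal term, provided $\xi_n$ is not too small. We cannot assume this, since $F$ may vanish at the solution. However, $\eps_n\le D\|\xi_n\|$. So whenever curvature fails to help, $\eps_n$ is already small, and the estimate can be restarted there.

\begin{theorem}\label{th:curved}
Assume \eqref{uc}. Let $\sigma\ge0$ be arbitrary and $\tau_n=(n+4)/(2\sigma)$, so that $\tau_n=\infty$ if $\sigma=0$. Then for every $N\ge1$,
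\[
G(x_N)\le8L\Bigl(\frac{D}{\kappa(N+4)}\Bigr)^{2/p}+\frac{(5\sigma+43L)D^2}{N+3}+\frac{6\,G(x_0)}{(N+2)(N+3)} .
\]
In particular, $G(x_N)=O(1/N)$ if $C$ is strongly convex.
\end{theorem}

\begin{proof}
Take $\Lambda_n\equiv L$, and put
\[
s_n:=\|y_{n+1}-y_n\|,\qquad\rho_n:=\Bigl(\frac D{\kappa(n+4)}\Bigr)^{1/p}.
\]
Since $p\ge2$, the sequences $(n+2)\rho_n^2$ and $a_n\rho_n^2$ are nondecreasing. By \eqref{dy} and \eqref{size},
\[
(n+4)^2\|d_{n+1}\|^2\le8s_n^2+\frac{72D^2}{(n+3)^2}.
\]
As $(n+3)(n+4)\ge6(n+2)$, it follows that
\begin{equation}\label{Zc}
Z_n\le Lt_n\|d_{n+1}\|^2-a_nB_n\le a_n\Bigl(\frac{4Ls_n^2}{n+4}-B_n\Bigr)+12LD^2 .
\end{equation}

Call an index $n\ge1$ \emph{small} if $\eps_n\le4L\rho_n^2$. Suppose that $n\le N$ is not small. We have $\eps_n=\ip{\xi_n}{y_n-x_n}\le D\|\xi_n\|$ and $B_n=\ip{\xi_n}{y_n-y_{n+1}}$. Hence \eqref{uc} gives
\[
B_n\ge\frac\kappa D\,\eps_ns_n^p\ge\frac{4L}{n+4}\,\rho_n^{2-p}s_n^p\ge\frac{4L}{n+4}\,(s_n^2-\rho_n^2).
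\]
The last inequality is checked separately for $s_n\ge\rho_n$ and $s_n<\rho_n$. With \eqref{Zc} and $a_n/(n+4)\le2(n+2)$, we obtain
\begin{equation}\label{Zl}
Z_n\le8L(N+2)\rho_N^2+12LD^2 .
\end{equation}

Let $m$ be the largest small index in $\{1,\dots,N\}$, and let $m=1$ if there is none. Using \eqref{start} in the latter case, we have in both cases
\[
a_m\eps_m\le4La_N\rho_N^2+12\,G(x_0).
\]
Estimate \eqref{Zl} holds for $m<n\le N$, and $Z_m\le16(N+2)LD^2$ by \eqref{size}. Therefore
\[
\frac1{a_N}\sum_{n=m}^{N-1}Z_n\le\frac{16(N+2)LD^2+N\bigl(8L(N+2)\rho_N^2+12LD^2\bigr)}{2(N+2)(N+3)}\le4L\rho_N^2+\frac{14LD^2}{N+3}.
\]
Substituting the last two bounds into \eqref{master} finishes the proof.
\end{proof}

\begin{rem}[A reflected Frank--Wolfe method]
For $\sigma=0$ the algorithm is
\[
y_{n+1}\in\operatorname*{arg\,min}_{y\in C}\ip{F(2x_n-x_{n-1})}{y},\qquad x_{n+1}=x_n+\frac2{n+4}(y_{n+1}-x_n).
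\]
It needs no projection, no regularizer and none of the constants $L,D,\kappa,p$. For $\sigma=0$, the proofs of Lemmas \ref{l:basic} and \ref{l:master} and of Theorem \ref{th:curved} use the norm only through homogeneity, the triangle inequality and $\ip\xi x\le\|\xi\|\|x\|$. The bound therefore holds in any norm, with values of $F$ and normal vectors measured in the dual norm. For $\ell_r$ and Schatten-$r$ unit balls with $1<r<\infty$, inequality \eqref{uc} holds in their own norm with $p=\max\{2,r\}$ and $\kappa$ depending only on $r$ \cite{KAP}. There the bound is free of the dimension.
\end{rem}

\section{Examples}\label{sec:ex}

We report no numerical experiments. The following exact examples show how far the results could be improved and why each ingredient is needed. We identify $\R^2$ with $\mathbb C$, so that $x\mapsto ix$ is the rotation tested in \cite{CLY}.

\subsection{Limits of a fixed weight}

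Fix $\alpha\in(0,1]$ and $\tau\in(0,\infty)$. Let $F(x)=i\omega x$ with $0<\omega\le L$, and put $\gamma=\alpha\tau\omega$. For $g=0$ the algorithm reads $x_{n+1}=x_n-i\gamma(2x_n-x_{n-1})$. If $\gamma\ne1/2$, then
\[
x_n=c_+\lambda_+^{n+1}+c_-\lambda_-^{n+1},\qquad\lambda_\pm=\tfrac12-i\gamma\pm\tfrac12\sqrt{1-4\gamma^2},\qquad c_\pm=\pm\frac{1-\lambda_\mp}{\lambda_+-\lambda_-}\,x_0 .
\]
Neither root equals $1$, so $c_\pm\neq0$ when $x_0\ne0$.

\emph{Step size.} For $\gamma>1/2$ one root has squared modulus $\frac14+\bigl(\gamma+\sqrt{\gamma^2-1/4}\bigr)^2$. This is at least $1$ when $\gamma\ge1/\sqrt3$, the known threshold for the rotation (see \cite{She}). Taking $\omega=L$, we see that Theorem \ref{th:fixed} fails for every $\alpha$ once $\alpha\tau L\ge1/\sqrt3$.

\emph{Rate.} Following the idea of \cite{GPD}, take $\gamma=N^{-1/2}$ and $|x_0|=1/2$, and let $N\to\infty$. Then $|\lambda_\pm|^2=\frac12(1\pm\sqrt{1-4\gamma^2})\le1$ and $c_-=O(\gamma)$. Hence $|x_N|\to1/(2\sqrt e)$ and
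\[
\sup_n|x_n-\tau F(w_n)|\le\tfrac12+O(\gamma).
\]
For large $N$, the same iterates are thus generated when $g$ is the indicator of the unit disc. There $G(x)=\omega|x|$, so
\[
\sqrt N\,G(x_N)\to\frac1{2\sqrt e\,\alpha\tau}.
\]
No fixed pair $(\alpha,\tau)$, and in particular not \eqref{aprg}, has a worst-case rate better than $N^{-1/2}$.

\subsection{The reflection is needed}

Let $C$ be the unit disc, $F(x)=ix$ and $|x_0|=1$. Run the algorithm with $w_n$ replaced by $x_n$, with arbitrary $\alpha_n\in(0,1]$ and $\tau_n\in(0,\infty]$. Suppose $x_n\ne0$. If $y_{n+1}=x_n-i\tau_nx_n$, then $|x_{n+1}|\ge|x_n|$. Otherwise $|y_{n+1}|=1$ and $\ip{y_{n+1}}{x_n}\ge0$, so Fact \ref{f:uv} gives
\[
|x_{n+1}|^2\ge(1-\alpha_n)^2|x_n|^2+\alpha_n^2\ge\frac{|x_n|^2}{1+|x_n|^2}.
\]
In both cases $|x_{n+1}|^{-2}\le|x_n|^{-2}+1$. Hence $G(x_N)=|x_N|\ge(N+1)^{-1/2}$. This covers the ordinary Frank--Wolfe method with any rule for its weights.

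\subsection{Infinite steps need curvature}

We use the sparsity argument of \cite{Lan}. Let $C$ be the product of the unit simplex and the Euclidean unit ball of $\R^m$, with $m=4(N+1)$. Let $F(a,b)=(b,-a)$, so that $L=1$ and $D=\sqrt6$. Take $\tau_n\equiv\infty$, start the first block at a vertex, and let the linear minimization return vertices of the simplex. Then $x_N=(a,b)$ has at most $N+1$ nonzero entries in $a$, and
\[
G(x_N)=\|a\|-\min_jb_j\ge\frac1{\sqrt{N+1}}-\frac1{\sqrt m}=\frac1{2\sqrt{N+1}} .
\]
The finite steps of Theorem \ref{th:acc} give $O(1/N)$ on the same instances.

\subsection{The order $1/N$ is optimal}

This is classical \cite{Nem}; we include a short version of the shift construction (cf.\ \cite{PR}) on a ball. Let $C\subset\R^{N+1}$ be the ball of diameter $D$ centered at $x_0=0$. Define an orthogonal map $T$ by $Te_j=e_{j+1}$ for $j\le N$ and $Te_{N+1}=-e_1$. Put $c=D/(4\sqrt{N+1})$, $x^\star=c(1,\dots,1)$ and
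\[
F(x)=\tfrac L2(I-T)(x-x^\star)=\tfrac L2(I-T)x-Lc\,e_1 .
\]
This operator is monotone and $L$-Lipschitz. Let $V_n$ be the span of $e_1,\dots,e_n$. Then $F(V_n)\subseteq V_{n+1}$ for $n\le N$, and $\ip{F(x)}{x^\star}=-Lc^2\neq0$ on $V_N$. For any weights and step sizes, induction gives $x_N\in V_N$. The same holds for every method that stays in the span of $N$ successive values of $F$. Since $2x^\star\in C$ and $\ip{F(x_N)}{x_N-x^\star}\ge0$,
\[
G(x_N)\ge\ip{F(x_N)}{x_N-2x^\star}\ge Lc^2=\frac{LD^2}{16(N+1)} .
\]
Here $G(x_0)\le LD^2/8$. So Theorems \ref{th:acc} and \ref{th:adp}, and Theorem \ref{th:curved} for balls with $\sigma\le2L$, are sharp up to absolute constants.

\section{Conclusions and further directions}\label{sec:con}

In the reflected gradient method, weight and step size can be exchanged along the whole range $\alpha\tau L<1/2$. On a bounded domain, letting the weight vanish and the step grow improves the last-iterate rate from $n^{-1/2}$ to the optimal $n^{-1}$. On a strongly convex set the step can be infinite, which removes both the projection and all parameters.

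Several questions remain. For a fixed weight we have only located the critical value of $\alpha\tau L$ in $[1/2,1/\sqrt3]$. With vanishing weights we bound the gap and require a bounded domain, whereas anchored methods bound a residual without that assumption. We also have not proved that the whole sequence converges in this regime. Finally, we do not know whether the exponent $2/p$ is sharp for $p>2$, or what rate infinite steps achieve on products of strongly convex sets, which do not satisfy \eqref{uc}.

\end{document}
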